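# The Exact Efficiency Bound for the Link Function in Partially Linear Single-Index Models with Scheduled or Irregular Visits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the link function of a partially linear single-index model can be estimated from sparse, possibly unbalanced longitudinal data. The established theory compares working covariances within one family of kernel estimators and assumes that any two index values of a subject have a joint density. That assumption fails when the index combines baseline covariates with scheduled visit times. We require instead that the atoms of the within-subject index differences lie in a fixed countable set. Under this and regularity conditions, the efficiency bound is the Green function of a network that joins index values occurring in the same subject. For Gaussian errors it gives the exact local minimax constant over Sobolev balls, among all estimators. With a suitable kernel and bandwidth, a smoothed generalized least squares estimator comes arbitrarily close to this constant with unknown parameters, unknown covariance and non-normal errors. In the absence of ties, the bound equals the classical marginal kernel variance exactly at the isolated vertices of the network. Elsewhere it is larger, by a factor that can be arbitrarily large. For a known index, a fixed schedule and unrestricted subject effects, we also show that the usual nonparametric rate requires five visits, and that five suitably spaced visits suffice.

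**Keywords:** Green function; longitudinal data; minimax efficiency; Pinsker constant; single-index model; within-subject correlation.

## 1 Introduction

A central question in longitudinal data analysis is how much is gained by using the within-subject correlation. For regression parameters the answer is given by semiparametric information bounds (Wang et al. (2005), Huang et al. (2007), Cheng et al. (2016)). We study the question for the unknown function $\phi$ in the model
$$Y_{ij}=X_{ij}^T\beta+\phi(Z_{ij}^T\theta)+e_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m_i,\tag{1}$$
which includes nonparametric and partially linear regression for clustered data.

Lin & Carroll (2000) found that conventional kernel estimating equations do best by ignoring the correlation. Wang (2003) obtained a smaller variance with her marginal kernel method, and Lin et al. (2004) related that method to splines. Cai & Wang (2016) carried it over to model (1), improving on Chen et al. (2015). Their best variance at a point $u$ is proportional to $1/Q_3(u)$, where $Q_3(u)$ sums the diagonal entries of the precision matrix, weighted by the index densities at $u$. In related work, Chen et al. (2008) proved a linear minimax property for a weighted local linear smoother. Young & Bühlmann (2025) optimized the weights of random forests when covariates are independent or identical within clusters.

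Two questions remain. First, $1/Q_3$ is the best variance within one family of estimators. Can another estimator do better? Second, it is derived under a joint density for pairs of index values. What replaces it when there is none? The CD4 analysis of Cai & Wang (2016) shows why this matters. Its index combines time, age and pre-infection CD4 percentage, so two index values of a patient differ by a constant times the elapsed time. If visits follow a schedule, even with missed appointments, this difference is discrete and no joint density exists.

The marginal kernel method corrects an observation near $u$ using the residuals at the subject's other visits. With a joint density those visits are scattered, and the errors in their fitted values average out. With a schedule they accumulate near a few points $u+\gamma$, where $\phi$ is no better known than at $u$. Estimation at those points depends on further points, and so on.

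In this paper we identify the resulting variance $G(u)$ as a Green function. We assume boundedly many visits, a bounded index density, a fixed countable set containing the atoms of the index differences, and the other conditions of Appendix A. We construct an estimator with variance factor $G(u)$. For Gaussian errors we prove that no regular estimator improves on it, and that $\int G$ determines the exact local minimax risk among all estimators. To our knowledge the minimax result is new even under joint densities, where it shows that Wang's variance is the right benchmark. For scheduled visits that benchmark is in general unattainable.

Several ideas come from elsewhere. The link between variances and electrical networks is classical for block designs (Tjur (1991)); see also Jochmans & Weidner (2019). The form of the minimax constant and the use of a Gaussian prior are due to Pinsker (1980), and Efromovich (1996) treated independent heteroscedastic data. Section 4 uses a standard comparison of networks (Lyons & Peres (2016), Chapter 2) and small-divisor sums of the kind studied by Johnstone & Raimondo (2004) and De Canditiis & Pensky (2006).

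Section 2 describes the estimator and Section 3 states the main results. Section 4 treats fixed schedules, and Section 5 concludes. Assumptions and proofs are in Appendices A–E.

## 2 Methodology

Subjects are independent and identically distributed, and we drop $i$ for a generic subject. The design $D$ consists of $m$, the visit times and all covariates. Write $\Theta=(\beta^T,\theta^T)^T$, with true value $\Theta_0$, and $U_j=Z_j^T\theta_0$. We assume
$$E(e\mid D)=0,\qquad \operatorname{cov}(e\mid D)=\Sigma=\Sigma(D).$$
Functions act on vectors componentwise, and $K_h=h^{-1}K(\cdot/h)$. The set $\Xi$ and the constants $C_0,\Lambda$ are given in Appendix A. Set aside two subsamples of $n_0=\lfloor n/\log n\rfloor$ subjects each.

1. Let $\mathcal Q$ consist of the functions $x^Ta_1+g_1(z^T\theta)z^Ta_2+g_2(z^T\theta)$, where $|a_1|,|a_2|\le1$, $|\theta|=1$, and $g_1,g_2$ have supremum norm and total variation at most one. On the first subsample minimize, to within $n_0^{-1/2}$,
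$$\sup_{q\in\mathcal Q}\Big|n_0^{-1}\sum_{i,j}q(X_{ij},Z_{ij})\{Y_{ij}-\mu(X_{ij},Z_{ij})\}\Big|$$
over $\mu(x,z)=x^T\beta+g(z^T\theta)$. Here $\Theta\in\Xi$, and $g$ has supremum norm and Lipschitz constant at most $C_0$. Call the results $\tilde\mu$ and $\tilde\Theta$.

2. From the residual vectors $\tilde e_i$ of the second subsample, estimate a working precision matrix $\hat W(D)$. The *histogram choice* is as follows. For each $m$, average $\tilde e_i\tilde e_i^T$ over cubes of side $n_0^{-1/(2\bar d)}$, where $\bar d$ is the largest dimension of $D$. Then clip the eigenvalues to $[1/\Lambda,\Lambda]$ and invert.

3. Cut the line into bins $B_l$ of width $b=n^{-1/2}\log n$, with a uniformly random origin. On the remaining subjects put $\tilde U_i=Z_i\tilde\theta$ and minimize
$$\sum_i\{Y_i-X_i\tilde\beta-g(\tilde U_i)\}^T\hat W(D_i)\{Y_i-X_i\tilde\beta-g(\tilde U_i)\}$$
over functions $g$ that are constant on bins and zero on empty bins. Call the minimizer $\hat g$.

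4. Let $\hat\phi=K_h*\hat g$, truncated to $[-C_0,C_0]$.

**Remark 1** Step 3 is a single linear system and needs no knowledge of whether visits are scheduled. Step 1 is chosen for its short proof rather than for ease of computation. Any pilot satisfying Lemma 2 can replace it.

## 3 Theoretical properties

### 3.1 Theory for the efficiency bound

Let $f$ be the density of the measure $\nu(A)=E\sum_j1(U_j\in A)$. Define the conditional lag measure $\kappa_v$ by
$$\nu(dv)\,\kappa_v(dx)=E\sum_{j,k}1(U_j\in dv,\ U_k-U_j\in dx).$$
Assumption 3 says that the atoms of $\kappa_v$ lie in a countable additive group $\Gamma$. For a bounded symmetric matrix function $M=M(D)$ and $\gamma\in\Gamma$, define
$$a^M(v,v+\gamma)\,dv=E\sum_{j,k}M_{jk}\,1(U_j\in dv,\ U_k-U_j=\gamma).$$
For finitely supported functions $y,z$ on $u+\Gamma$, put
$$\mathcal E^M_u(y,z)=\sum_{v,v'\in u+\Gamma}a^M(v,v')y(v)z(v'),\qquad \|y\|_u^2=\sum_{v\in u+\Gamma}f(v)y(v)^2 .$$
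We abbreviate $\mathcal E_u^M(y,y)$ to $\mathcal E_u^M(y)$, and omit $M$ when $M=\Sigma^{-1}$. The *visit network* at $u$ has vertices $u+\Gamma$ and weights $a(v,v')$. Its Green function at $u$ is
$$G(u)=\sup_y\frac{y(u)^2}{\mathcal E_u(y)},\tag{2}$$
the $(u,u)$ entry of the inverse of the possibly infinite matrix $a$.

If the index values within a subject are distinct, then $a(u,u)=Q_3(u)$. The classical formula thus inverts a diagonal entry, whereas (2) takes a diagonal entry of the inverse.

**THEOREM 1** *Let Assumptions 1–3 hold, and let $W(D)$ be symmetric with eigenvalues in $[1/\Lambda,\Lambda]$. For almost every $u$ with $f(u)>0$ the following hold.*

*(a) The forms $\mathcal E_u$, $\mathcal E_u^W$ and $\mathcal E_u^{W\Sigma W}$ extend continuously to the Hilbert space with norm $\|\cdot\|_u$. This space contains a unique $y^W$ with $\mathcal E^W_u(y^W,z)=z(u)$ for all $z$. Moreover*
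$$V_W(u):=\mathcal E_u^{W\Sigma W}(y^W)\ge G(u),$$
*with equality when $W=\Sigma^{-1}$.*

*(b) With $R(u)=\sum_{v\ne u,\,f(v)>0}a(u,v)^2/f(v)$,*
$$\Lambda^{-1}R(u)\le a(u,u)-1/G(u)\le\Lambda R(u).$$
*In particular, $G(u)=1/a(u,u)$ if and only if $a(u,v)=0$ for every $v\neq u$.*

### 3.2 Theory for the link function estimator

We let the true link be a sequence $\phi_n$ approaching a fixed function $\phi_0$. Write $\|K\|^2=\int K^2$.

**THEOREM 2** *Let Assumptions 1–5 hold and let $\phi_n\to\phi_0$ in $C^1$. Suppose that $\sup_D\|\hat W(D)-W(D)\|\to0$ in probability for some $W$ as in Theorem 1. Then for almost every $u$ in the interval $J$ of Assumption 2,*
$$\sqrt{nh}\,\{\hat\phi(u)-K_h*\phi_n(u)\}\xrightarrow{D}N\big(0,\|K\|^2V_W(u)\big).$$
*If $W=\Sigma^{-1}$, the limiting variance is $\|K\|^2G(u)$. It is then consistently estimated by $nh$ times the model-based variance of $K_h*\hat g(u)$ from Step 3.*

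The bias is that of ordinary kernel smoothing and involves neither the design nor the correlation.

### 3.3 Theory for optimality

**THEOREM 3** *Let Assumptions 1–5 hold with $K\in C^s$ and $h\asymp n^{-1/(2s+1)}$, and let $e$ be Gaussian given $D$. For almost every $u\in J$ the following holds. Suppose that, for some estimator $\check\phi$, the quantity $\sqrt{nh}\{\check\phi(u)-K_h*\phi_n(u)\}$ has the same limit law along all sequences $\phi_n$ that are bounded in $C^s$ and converge to $\phi_0$ in $C^1$. Then this law has variance at least $\|K\|^2G(u)$.*

Our main result places no restriction on the estimator. Let $J_n$ be the $(1/\log n)$-neighborhood of $J$. For $L>0$ define the local Sobolev ball
$$\mathcal F_n=\Big\{\phi_0+\psi:\ \psi\in C^s,\ \ \|\psi\|_\infty+\|\psi'\|_\infty\le\frac1{\log n},\ \ \int_{J_n}(\psi^{(s)})^2\le L^2\Big\},$$
and put
$$\bar G=\int_JG(u)\,du,\qquad P=\{(2s+1)L^2\}^{\frac1{2s+1}}\Big\{\frac{s\,\bar G}{\pi(s+1)}\Big\}^{\frac{2s}{2s+1}}.$$

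**THEOREM 4** *Let Assumptions 1–4 hold.*

*(a) If $e$ is Gaussian given $D$, then*
$$\lim_{n\to\infty}n^{\frac{2s}{2s+1}}\inf_{\check\phi}\sup_{\phi\in\mathcal F_n}E\int_J(\check\phi-\phi)^2=P .$$
*The infimum is over all estimators, including those that use $\Theta_0$, $\phi_0$, $\Sigma(\cdot)$ and the law of $D$.*

*(b) Let the errors have any law allowed by Assumption 1. Use the histogram choice in Step 2 and the bandwidth*
$$h^{2s+1}=\frac{s\,\bar G}{\pi(s+1)(2s+1)L^2n}.\tag{3}$$
*For every $\eta>0$ there is a smooth, compactly supported kernel such that*
$$\limsup_{n\to\infty}n^{\frac{2s}{2s+1}}\sup_{\phi\in\mathcal F_n}E\int_J(\hat\phi-\phi)^2\le P+\eta .$$

Part (b) assumes neither a model nor any smoothness for $\Sigma(\cdot)$. As in Pinsker's theorem, the bandwidth depends on the smoothness, the radius and the noise level, here $\bar G$.

**Remark 2** The lower bounds do not require perfect punctuality. They hold with the $G$ of the scheduled design if every index value is displaced by $o(h)$, uniformly, and $\Sigma$ is unchanged. See Appendix D.

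## 4 Fixed visit schedules

Suppose that
$$U_j=S+d_j,\qquad 0=d_1<d_2<\dots<d_m,\quad m\ge2,\tag{4}$$
where the baseline index $S$ has a density $p$ supported on $[0,\ell]$ and bounded there away from zero and infinity. Take $\Gamma$ to be the group generated by the $d_j$. For constant $\Sigma$,
$$\mathcal E_u(y)=\sum_{x\in u+\Gamma}p(x)\sum_{j,k}(\Sigma^{-1})_{jk}\,y(x+d_j)\,y(x+d_k).\tag{5}$$

### 4.1 Two visits

Take $d_2=1$, unit variances, correlation $\rho$, and $S$ uniform on $[0,\ell]$ with $\ell$ an integer. The network is a path with $\ell+1$ vertices. If $\mathsf P$ is the transition matrix of simple random walk on this path, then $a=\operatorname{diag}(f)(I-\rho\mathsf P)/(1-\rho^2)$. Hence
$$f(u)G(u)=(1-\rho^2)\sum_{k\ge0}\rho^k\,\mathsf P^k(u,u).$$
This is the optimal variance relative to working independence.

| Design | Relative variance | Value at $\rho=0.9$ |
|---|---|---|
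| Joint density (classical formula) | $1-\rho^2$ | 0.19 |
| Fixed lag, $u$ far from both ends, $\ell\to\infty$ | $\sqrt{1-\rho^2}$ | 0.44 |
| Fixed lag, $\ell=1$ | $1$ | 1 |

The last row is a nonparametric form of Zellner's (1962) result on identical regressors.

### 4.2 Strong subject effects

**THEOREM 5** *In design (4) let $\ell\ge2d_m$ and $\Sigma=\Sigma_0+\tau^2\mathbf 1\mathbf 1^T$, with $\Sigma_0$ fixed and positive definite. Let $r$ be the dimension of the rational span of $d_2,\dots,d_m$. For almost every $u\in(0,\ell)$, as $\tau\to\infty$, we have $1/Q_3(u)\asymp1$, whereas*
$$G(u)\asymp\begin{cases}\tau^2,&r=1,\\ \tau,&r=2,\\ \log\tau,&r=3,\\ 1,&r\ge4.\end{cases}$$

For equally spaced visits, the optimal variance therefore has the same order $\tau^2$ as under working independence. The threshold $r=4$ is Pólya's threshold for transience, because the network resembles $\mathbb Z^{r-1}$.

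### 4.3 Unrestricted subject effects

With unrestricted subject effects the same threshold changes the rate of convergence. Let the index be known and
$$Y_{ij}=\alpha(S_i)+\phi(S_i+d_j)+e_{ij},$$
where $e_i\sim N(0,\Sigma_0)$ is independent of $S_i$ and the cohort effect $\alpha$ is an arbitrary function. Since constants are not identified, define, for an integer $s\ge2$,
$$\mathcal R_n=\inf_{\check\phi}\ \sup_{\alpha,\ \|\phi\|_{H^s[0,\ell+d_m]}\le L}E\min_{c\in\mathbb R}\int_0^\ell(\check\phi-\phi-c)^2 .$$
For $m\ge3$, let $\epsilon_k$ be the largest of the distances from $kd_j/d_2$, $3\le j\le m$, to the integers. Call the schedule *badly approximable* if $\inf_{k\ge1}k^{1/(m-2)}\epsilon_k>0$. Such schedules exist for every $m\ge 3$ (Schmidt (1980)).

**THEOREM 6** *For every design (4) with $\ell\ge2d_m$, we have $\mathcal R_n\ge c\,r_n$ for some $c>0$, where*
$$r_n=\begin{cases}1,&m=2,\\ n^{-2s/(2s+2)},&m=3,\\ (\log n/n)^{2s/(2s+1)},&m=4,\\ n^{-2s/(2s+1)},&m\ge5.\end{cases}$$
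*If $m=2$ or the schedule is badly approximable, then $\mathcal R_n\asymp r_n$.*

## 5 Concluding remarks

The benefit of within-subject correlation for the link function depends on the joint pattern of visits, and (2) gives its exact value. Standard errors based on $1/Q_3$ can be much too small for scheduled visits. Those from Step 3 are valid in both settings when the precision matrix is estimated uniformly consistently.

The results are asymptotic, and we report no numerical study. We have not treated data-driven bandwidths, efficient estimation of $\Theta$, growing numbers of visits, or designs in which one index value is a function of another other than a shift. Departures from the schedule of the same order as $h$ also remain open.

## References

Cai, Q. & Wang, S. (2016). Efficient estimation in partially linear single-index models for longitudinal data. Manuscript.

Chen, J., Li, D., Liang, H. & Wang, S. (2015). Semiparametric GEE analysis in partially linear single-index models for longitudinal data. *Ann. Statist.* **43**, 1682–1715.

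Chen, K., Fan, J. & Jin, Z. (2008). Design-adaptive minimax local linear regression for longitudinal/clustered data. *Statist. Sinica* **18**, 515–534.

Cheng, M.-Y., Honda, T. & Li, J. (2016). Efficient estimation in semivarying coefficient models for longitudinal/clustered data. *Ann. Statist.* **44**, 1988–2017.

De Canditiis, D. & Pensky, M. (2006). Simultaneous wavelet deconvolution in periodic setting. *Scand. J. Statist.* **33**, 293–306.

Efromovich, S. (1996). On nonparametric regression for IID observations in a general setting. *Ann. Statist.* **24**, 1126–1144.

Györfi, L., Kohler, M., Krzyżak, A. & Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Huang, J. Z., Zhang, L. & Zhou, L. (2007). Efficient estimation in marginal partially linear models for longitudinal/clustered data using splines. *Scand. J. Statist.* **34**, 451–477.

Jochmans, K. & Weidner, M. (2019). Fixed-effect regressions on network data. *Econometrica* **87**, 1543–1560.

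Johnstone, I. M. & Raimondo, M. (2004). Periodic boxcar deconvolution and Diophantine approximation. *Ann. Statist.* **32**, 1781–1804.

Lin, X. & Carroll, R. J. (2000). Nonparametric function estimation for clustered data when the predictor is measured without/with error. *J. Amer. Statist. Assoc.* **95**, 520–534.

Lin, X., Wang, N., Welsh, A. H. & Carroll, R. J. (2004). Equivalent kernels of smoothing splines in nonparametric regression for clustered/longitudinal data. *Biometrika* **91**, 177–193.

Lyons, R. & Peres, Y. (2016). *Probability on Trees and Networks*. Cambridge University Press.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* **16**, 120–133.

Schmidt, W. M. (1980). *Diophantine Approximation*. Springer.

Tjur, T. (1991). Block designs and electrical networks. *Ann. Statist.* **19**, 1010–1027.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

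van der Vaart, A. W. & Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, N. (2003). Marginal nonparametric kernel regression accounting for within-subject correlation. *Biometrika* **90**, 43–52.

Wang, N., Carroll, R. J. & Lin, X. (2005). Efficient semiparametric marginal estimation for longitudinal/clustered data. *J. Amer. Statist. Assoc.* **100**, 147–157.

Young, E. H. & Bühlmann, P. (2025). Clustered random forests with correlated data for optimal estimation and inference under potential covariate shift. arXiv:2503.12634.

Zellner, A. (1962). An efficient method of estimating seemingly unrelated regressions and tests for aggregation bias. *J. Amer. Statist. Assoc.* **57**, 348–368.

## A Assumptions

For functions of the covariates at one visit, write $\langle q,q'\rangle_*=E\sum_j(qq')(X_j,Z_j)$. Let $E_*$ denote conditional expectation under the corresponding pooled law.

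**ASSUMPTION 1** The design $D$, including $m$, is bounded. The eigenvalues of $\Sigma(D)$ lie in $[1/\Lambda,\Lambda]$ for a known $\Lambda>1$, and $E(|e|^4\mid D)$ is bounded.

**ASSUMPTION 2** The measure $\nu$ has a bounded density $f$. The interval $J$ is compact and nondegenerate. For all $\theta$ near $\theta_0$, the measure $E\sum_j1(Z_j^T\theta\in\cdot)$ is at least $c_0>0$ times Lebesgue measure on a fixed open interval $J^+\supset J$.

**ASSUMPTION 3** There is a countable additive group $\Gamma\subset\mathbb R$ that contains the atoms of $\kappa_v$ for $\nu$-almost every $v$.

**ASSUMPTION 4** The parameter $\Theta_0$ lies in a known compact set $\Xi$ on which $|\theta|=1$. On a compact interval $\mathcal I$ containing all possible index values, $\phi_0\in C^s$ for an integer $s\ge2$, and $|\phi_0|,|\phi_0'|<C_0$ for a known $C_0$. For some $c_1>0$ and all $\Theta\in\Xi$,
$$\inf_g\|X^T(\beta_0-\beta)+\phi_0(Z^T\theta_0)-g(Z^T\theta)\|_*\ge c_1|\Theta-\Theta_0|.\tag{6}$$
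The functions $E_*(X\mid Z^T\theta=\cdot)$ and $E_*(Z\mid Z^T\theta=\cdot)$ have uniformly bounded variation for $\theta$ near $\theta_0$.

**ASSUMPTION 5** The kernel $K$ is symmetric, Lipschitz and compactly supported, with integral one. For some $c>0$, $n^{-1/2+c}\le h\le n^{-c}$. The matrices $\hat W(D)$ are symmetric with eigenvalues in $[1/\Lambda,\Lambda]$.

Assumption 3 holds whenever $U_j$ has a conditional density given $U_k-U_j$, for all $j\ne k$. Indeed, the conditional law of the lag is then absolutely continuous with respect to its marginal law, which has countably many atoms. This covers joint densities, schedules with missed visits, ties, and mixtures of these. Condition (6) is quantitative identifiability. It and the variation condition are unnecessary when $\Theta_0$ is known.

## B Proof of Theorem 1 on the visit network

Define $\kappa^M_v$ as $\kappa_v$, but with weight $M_{jk}$ on the pair $(j,k)$. Then $|\kappa_v^M|\le C\kappa_v$, and the total mass of $\kappa_v$ is bounded. The operator $T^Mg(v)=\int g(v+x)\kappa_v^M(dx)$ is bounded in the supremum norm and satisfies
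$$\langle g_1,T^Mg_2\rangle_\nu=E\{g_1(U)^TMg_2(U)\}.\tag{7}$$
Put $t_\gamma(v)=\kappa_v^M(\{\gamma\})$, taken to be zero where $f=0$. Thus $a^M(v,v+\gamma)=f(v)t_\gamma(v)$. For finitely supported $y$ on $u+\Gamma$ and any continuous, compactly supported profile $K$, let
$$T^M_uy(v)=\sum_\gamma t_\gamma(v)y(v+\gamma),\qquad w_y(v)=h^{-1/2}\sum_xy(x)K\Big(\frac{v-x}h\Big).$$

**Lemma 1** *For almost every $u$, all finitely supported $y,z$ and all such $K$,*
$$\lim_{h\to0}\|T^Mw_y-w_z\|_\nu=\|K\|\,\|T^M_uy-z\|_u .$$
*Consequently*
$$E\{w_y(U)^TMw_z(U)\}\to\|K\|^2\mathcal E_u^M(y,z).\tag{8}$$

*Proof.* Since $\Gamma$ is countable, a property holding almost everywhere holds at all points of $u+\Gamma$ for almost every $u$. We may therefore assume that these are Lebesgue points of $f$ and of every $t_\gamma$, and that $a^M$ is symmetric on them. For small $h$ the bumps in $w_y$ are disjoint, so $\|w_y\|_\nu\to\|K\|\|y\|_u$.

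Let $\Gamma'$ run through finite sets increasing to $\Gamma$. Split $T^M=T'+T''$, where $T'g(v)=\sum_{\gamma\in\Gamma'}t_\gamma(v)g(v+\gamma)$, and define $T'_u$ likewise. The Lebesgue point property gives $\|T'w_y-w_{T'_uy}\|_\nu\to0$. Also $\|T'_uy-T^M_uy\|_u\to0$ as $\Gamma'\uparrow\Gamma$, because for each $x$ symmetry gives
$$\sum_vf(v)t_{x-v}(v)^2\le C\sum_v|a^M(x,v)|<\infty .$$

It remains to show that $\limsup_h\|T''w_y\|_\nu\to0$ as $\Gamma'\uparrow\Gamma$. Let $\kappa''_v$ be $\kappa_v$ with its atoms in $\Gamma'$ removed. Define a finite measure on $\mathbb R^2$ by
$$\varpi(A\times A')=\int\kappa''_v(A-v)\,\kappa''_v(A'-v)\,\nu(dv).$$
If $K$ is supported in $[-R,R]$, then
$$\|T''w_y\|_\nu^2\le C\sum_{x\in\operatorname{supp}y}h^{-1}\varpi\big([x-Rh,x+Rh]^2\big).$$
The first marginal of $\varpi$ is at most $C\nu$, since $\int\kappa_v(A-v)\nu(dv)=E\sum_{j,k}1(U_k\in A)$. We can thus disintegrate $\varpi(dx,dx')=dx\,\varpi_x(dx')$. Apply Lebesgue's differentiation theorem to $x\mapsto\varpi_x(O)$ for every open interval $O$ with rational endpoints, and let $O$ shrink to $x$. For almost every $x$ this yields
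$$\limsup_{h\to0}h^{-1}\varpi\big([x-Rh,x+Rh]^2\big)\le2R\,\varpi_x(\{x\}).$$
By Assumption 3,
$$\int\varpi_x(\{x\})\,dx=\int\sum_{\gamma\in\Gamma\setminus\Gamma'}\kappa_v(\{\gamma\})^2\,\nu(dv)\to0\quad\text{as }\Gamma'\uparrow\Gamma .$$
The integrand on the left decreases as $\Gamma'$ grows, so it tends to zero almost everywhere. This proves the first claim. Polarization and (7) give (8). ∎

By (8), bounds on the eigenvalues of $M$ are also bounds on $\mathcal E_u^M(y)/\|y\|_u^2$. This gives the extensions, and the Riesz representation theorem gives $y^W$. Apply the Cauchy–Schwarz inequality to $E\{w_y(U)^TWw_z(U)\}$ and pass to the limit:
$$\mathcal E_u^W(y,z)^2\le\mathcal E_u^{W\Sigma W}(y)\,\mathcal E_u(z).$$
Letting $y\to y^W$ gives $z(u)^2\le V_W(u)\mathcal E_u(z)$, so $G\le V_W$. When $W=\Sigma^{-1}$, equality is attained at $z=y^W$. This proves (a).

For (b), $1/G(u)$ is the infimum of
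$$a(u,u)+2\sum_{v\ne u}a(u,v)y(v)+\mathcal E_u(y)$$
over $y$ with $y(u)=0$. Replace $\mathcal E_u(y)$ by $\Lambda^{\pm1}\|y\|_u^2$ and minimize in each coordinate. ∎

## C Proof of Theorem 2 on link function estimation

Let $\mu_n$ denote the true mean function.

**Lemma 2** *Under Assumptions 1 and 4, if $\phi_n\to\phi_0$ in $C^1$, then $E|\tilde\Theta-\Theta_0|^2=O(1/n_0)$ and $E\|\tilde\mu-\mu_n\|_*^2\to0$.*

*Proof.* Functions $g(z^T\theta)$ with $g$ of bounded variation belong to a multiple of the closed symmetric convex hull of half-space indicators. Hence the summands in Step 1 form a class with finite uniform entropy integral and envelope $C(1+|e|)$. The supremum of its centered empirical averages has second moment $O(1/n_0)$ (van der Vaart & Wellner (1996), Theorems 2.6.9 and 2.14.1). Since $\mu_n$ is eventually a candidate in Step 1,
$$R_0:=\sup_{q\in\mathcal Q}|\langle q,\mu_n-\tilde\mu\rangle_*|\quad\text{satisfies}\quad ER_0^2=O(1/n_0).$$
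The function $\mu_n-\tilde\mu$ is a bounded multiple of a sum of two members of $\mathcal Q$. Therefore $\|\mu_n-\tilde\mu\|_*^2\le CR_0$.

Let $\delta=|\tilde\Theta-\Theta_0|$. Because $\|\phi_n'-\phi_0'\|_\infty\to0$, (6) eventually holds for $\phi_n$ with constant $c_1/2$. So $\delta^2\le CR_0$, which gives $\delta\le CR_0$ when $\delta$ exceeds a small fixed constant.

For smaller positive $\delta$, put $(a_1,a_2)=(\Theta_0-\tilde\Theta)/\delta$ and
$$q=\{X-E_*(X\mid\tilde U)\}^Ta_1+\phi_0'(\tilde U)\{Z-E_*(Z\mid\tilde U)\}^Ta_2 .$$
This is a bounded multiple of a member of $\mathcal Q$, and it is orthogonal to functions of $\tilde U$. By Taylor expansion, $\mu_n-\tilde\mu$ equals $\delta q$ plus a function of $\tilde U$, up to an error $O(\delta^2+\delta\|\phi_n'-\phi_0'\|_\infty)$. Then (6) gives $\|q\|_*\ge c_1/4$, so $\langle q,\mu_n-\tilde\mu\rangle_*\ge c\delta$. Again $\delta\le CR_0$. ∎

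**An exact expansion.** Step 3 uses a fraction of the subjects tending to one, so we write $n$ for their number. For arrays indexed by their visits let
$$\langle x,x'\rangle_n=n^{-1}\sum_{i,j}x_{ij}x'_{ij},\qquad \|x\|_{n,1}=n^{-1}\sum_{i,j}|x_{ij}|.$$
Let $\hat W$ and $W$ act subject by subject. Let $\Pi$ be the orthogonal projection that averages over visits whose $\tilde U_{ij}$ share a bin. On the range of $\Pi$, the operator $\hat T=\Pi\hat W\Pi$ has spectrum in $[1/\Lambda,\Lambda]$.

Put $\hat p_l=n^{-1}\#\{(i,j):\tilde U_{ij}\in B_l\}$. Let $\Omega$ be the event that $\hat p_l\ge c_0b/2$ for all $B_l\subset J^+$. Lemma 2, Assumption 2 and Bernstein's inequality give $\Pr(\Omega^c)=O(\log n/n)$. We work on $\Omega$, and expectations involving $\hat k$ or $\hat w$ below include its indicator.

Let $k(v)=h^{-1/2}K\{(v-u)/h\}$, let $\hat k$ equal $\hat p_l^{-1}\int_{B_l}k$ on bin $l$, and put $\hat w=\hat T^{-1}\hat k$. Then $\|\hat k\|_n+\|\hat w\|_n\le C$ and $\|\hat k\|_{n,1}\le Ch^{1/2}$. For every $g$ constant on bins,
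$$\int kg=\langle\hat k,g(\tilde U)\rangle_n=\langle\hat W\hat w,g(\tilde U)\rangle_n .$$
Apply this to $\hat g$, using the normal equations, and to a step approximation of $\phi_n$. We obtain
$$\sqrt{nh}\,\{K_h*\hat g(u)-K_h*\phi_n(u)\}=\sqrt n\,\langle\hat W\hat w,e\rangle_n+R_n(u),\tag{9}$$
where $R_n(u)$ does not involve the errors of the subjects in Step 3, and
$$|R_n(u)|\le C\sqrt n\,(b+|\tilde\Theta-\Theta_0|)\,(\|\hat w\|_{n,1}+h^{1/2}).$$

Write $\hat w=\Lambda^{-1}\sum_{l\ge0}(\Pi-\hat T/\Lambda)^l\hat k$. The operator in parentheses has norm at most $\varrho=1-\Lambda^{-2}$ for $\|\cdot\|_n$. It has norm at most a constant $C_1$ for $\|\cdot\|_{n,1}$, because $\Pi$ contracts this norm and cluster sizes are bounded. For a small $c>0$,
$$\|\hat w\|_{n,1}\le C\sum_l\min(C_1^lh^{1/2},\varrho^l)\le Ch^{c}\sum_l(C_1^{2c}\varrho^{1-2c})^l\le Ch^c .$$
Hence $\sup_{u\in J}E\{1_\Omega R_n(u)^2\}\le Ch^{2c}\log^2n\to0$.

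**Approximation of the weights.** Fix a finitely supported $y$ and put $x=w_y(U)$. We claim that, for almost every $u\in J$,
$$E\|(\hat W-W)x\|_n^2\to0\quad\Longrightarrow\quad\limsup_nE\|\hat w-x\|_n^2\le C\|y-y^W\|_u^2,\tag{10}$$
with $C$ independent of $y$.

Let $z=1_{\{u\}}/f(u)$, so that $T_u^Wy^W=z$ and $w_z=k/f(u)$. Put $\xi=Wx-(T^Ww_y)(U)$. Since $\hat T(\hat w-\Pi x)=\Pi(\hat k-\hat W\Pi x)$, the norm $\|\hat w-x\|_n$ is at most a constant times
$$\|(T^Ww_y-w_z)(U)\|_n+\|(\hat W-W)x\|_n+\|x-\Pi x\|_n+\|\hat k-w_z(U)\|_n+\|\Pi\xi\|_n .$$
By Lemma 1 the first term produces the right side of (10). The second is negligible by hypothesis.

We show that the last three terms vanish in mean square. Let $\Delta=C|\tilde\theta-\theta_0|$ be a bound for all $|\tilde U_{ij}-U_{ij}|$. Lemma 2 gives $E(\Delta/b)^2\to0$. Conditional on the pilot, the three terms have bounded second moments, so we may assume $\Delta\le b$.

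*Third term.* The function $w_y$ has Lipschitz constant $O(h^{-3/2})$ and is supported on finitely many intervals of length $O(h)$. Hence $E\|x-\Pi x\|_n^2=O(b^2/h^2)\to0$.

*Fourth term.* At the same cost, replace $k(U_{ij})$ by the average of $k$ over the bin of $\tilde U_{ij}$. The squared norm is then at most
$$C(hb)^{-1}\sum_l\{\hat p_l-bf(u)\}^2,$$
summed over the $O(h/b)$ bins meeting the support of $k$. Given the pilot and the grid, $\hat p_l$ has mean $\nu(B_l)+O(\Delta)$ and variance $O(b/n)$. The expectation is therefore at most
$$C\Big[h^{-1}\int_{|v-u|\le Ch}\{f(v)-f(u)\}^2dv+E(\Delta/b)^2+(nb)^{-1}\Big]\to0 .$$

*Fifth term.* Split $\xi=\xi^{\rm edge}+\xi^{\rm int}$ according to whether $U_{ij}$ is within $\Delta$ of a grid point. The random origin gives $E\|\xi^{\rm edge}\|_n^2\le CE(\Delta/b)\to0$.

For the other part, condition on the pilot and the grid. Let $B_l^\circ$ be $B_l$ with its edge zones removed, and put
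$$p_l=\nu(B_l^\circ),\qquad N_l=n^{-1}\sum_{i,j}1(U_{ij}\in B_l^\circ),\qquad S_l=n^{-1}\sum_{i,j}\xi_{ij}1(U_{ij}\in B_l^\circ).$$
These visits have $U_{ij}$ and $\tilde U_{ij}$ in the same bin, so $\|\Pi\xi^{\rm int}\|_n^2\le\sum_lS_l^2/N_l$, with $0/0=0$. By (7), $ES_l=0$. Since $|\xi_{ij}|\le Ch^{-1/2}$, we have
$$ES_l^2\le Cp_l/(nh),\qquad S_l^2/N_l\le CN_l/h.$$
Use the first bound on $\{N_l\ge p_l/2\}$. Use the second on the complement, whose probability is at most $C/(np_l)$ by Chebyshev's inequality. This gives $E(S_l^2/N_l)\le C/(nh)$. The sum over bins is $O\{1/(nhb)\}\to0$, and (10) follows.

**Conclusion.** Uniform consistency of $\hat W$ gives the hypothesis of (10). By conditioning on the designs, the main term of (9) differs from $n^{-1/2}\sum_iw_y(U_i)^TW(D_i)e_i$ by a term with limiting second moment at most $C\|y-y^W\|_u^2$.

By (8), this sum has limiting variance $\|K\|^2\mathcal E_u^{W\Sigma W}(y)$. Its summands have fourth moment $O(1/h)$, so Lyapunov's theorem applies. Letting $y\to y^W$ proves asymptotic normality, since the truncation in Step 4 is inactive with probability tending to one. The argument also shows that
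$$nE\langle\hat W\hat w,e\rangle_n^2\to\|K\|^2V_W(u)\tag{11}$$
whenever the hypothesis of (10) holds for all $y$.

Finally, $nh$ times the model-based variance is $\langle\hat w,\hat W\hat w\rangle_n$. The variable $\langle x,Wx\rangle_n$ has variance $O\{1/(nh)\}$. Thus (8) and (10) give the limit $\|K\|^2\mathcal E_u^W(y^W)$ in probability, which is $\|K\|^2G(u)$ when $W=\Sigma^{-1}$. ∎

## D Proofs of Theorems 3 and 4 on optimality

**Proof of Theorem 3.** Take $\phi_n=\phi_0+tn^{-1/2}w_y$ for $t\in\mathbb R$. These sequences are bounded in $C^s$ and converge to $\phi_0$ in $C^1$. The log-likelihood ratio against $t=0$ is
$$tn^{-1/2}\sum_iw_y(U_i)^T\Sigma_i^{-1}e_i-\frac{t^2}{2n}\sum_iw_y(U_i)^T\Sigma_i^{-1}w_y(U_i).$$
As in Appendix C, this is locally asymptotically normal with information $\|K\|^2\mathcal E_u(y)$. For large $n$ the normalized target $\sqrt{nh}\,K_h*(\phi_n-\phi_0)(u)$ equals $t\,y(u)\|K\|^2$. By the convolution theorem (van der Vaart & Wellner (1996), Theorem 3.11.2), the limit law has a normal factor with variance $\|K\|^2y(u)^2/\mathcal E_u(y)$. Take the supremum over $y$. ∎

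For Theorem 4, let $h$ be given by (3) and let $F^\dagger$ denote the Fourier transform of $F$. Direct calculation gives $Pn^{-2s/(2s+1)}=(2s+1)L^2h^{2s}$ and
$$\frac{\bar G}{2\pi nh}\int(1-|\omega|^s)_+^2\,d\omega=2sL^2h^{2s},\qquad\frac{\bar G}{2\pi nh}\int|\omega|^s(1-|\omega|^s)_+\,d\omega=L^2h^{2s}.\tag{12}$$

**Upper bound.** It suffices to consider an arbitrary sequence $\phi_n\in\mathcal F_n$.

*The precision matrix.* Histogram regression of $ee^T$ on $D$ is consistent for $\Sigma(D)$ in mean square, without smoothness assumptions (Györfi et al. (2002), Theorem 4.2). Replacing $e$ by $\tilde e$ changes the histogram, in expected $L_1$ norm, by at most $E\|\tilde e\tilde e^T-ee^T\|$. This tends to zero by Lemma 2. Clipping followed by inversion is bounded and Lipschitz, so $E\|\hat W(D)-\Sigma^{-1}\|^2\to0$.

*The variance.* It follows that, for fixed $R$, the functions
$$v\mapsto h^{-1}E\Big\{\|\hat W(D)-\Sigma^{-1}\|^2\sum_j1(|U_j-v|\le Rh)\Big\}$$
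tend to zero in $L_1(\mathbb R)$. Every subsequence has a further subsequence along which they vanish almost everywhere, and hence on all of $u+\Gamma$ for almost every $u$. Along it, (11) holds with $V_W=G$. The left side of (11) is bounded uniformly on $J$, so its integral tends to $\|K\|^2\bar G$.

The main term of (9) is conditionally centered. Truncation reduces the loss and bounds it on $\Omega^c$. Therefore
$$E\int_J(\hat\phi-\phi_n)^2\le\Big\{\|K_h*\phi_n-\phi_n\|_{L_2(J)}+o(h^s)\Big\}^2+\frac{\|K\|^2\bar G}{nh}+o(h^{2s}).\tag{13}$$

*The kernel.* Choose an even $K_1^\dagger\in C_c^\infty$ that equals one near zero, satisfies $(1-|\omega|^s)_+\le K_1^\dagger\le1$, and is close to $(1-|\omega|^s)_+$ in $L_2$. Let $H_1$ be the $s$-fold integral of $\delta_0-K_1$, where $\delta_0$ is the unit mass at zero. All moments of $\delta_0-K_1$ vanish, so $H_1$ and its derivatives decrease rapidly at infinity. Also $|H_1^\dagger|=|1-K_1^\dagger|/|\omega|^s\le1$ and $H_1^\dagger(0)=0$.

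Multiply $H_1$ by a wide, smooth, even cutoff to obtain $H$, and set $K=\delta_0-H^{(s)}\in C_c^\infty$. For any $\eta'>0$ we can arrange that $\|K-K_1\|\le\eta'$ and $\|H^\dagger-H_1^\dagger\|_\infty\le\eta'$. Now $\phi_n-K_h*\phi_n=h^sH_h*\phi_n^{(s)}$, and on $J$ this involves only values in $J_n$. By Plancherel's theorem and the continuity of $\phi_0^{(s)}$,
$$\|K_h*\phi_n-\phi_n\|_{L_2(J)}\le h^s\{(1+\eta')L+\eta'\|\phi_0^{(s)}\|_{L_2(J)}+o(1)\}.$$
Together with (12) and (13), this proves (b).

**Lower bound.** Let $T=T^{\Sigma^{-1}}$. The operator $A=fT$ is bounded and nonnegative on $L_2(\mathbb R)$, with $\langle g,Ag\rangle=E\{g(U)^T\Sigma^{-1}g(U)\}$. Fix $\varepsilon>0$ and put $A_\varepsilon=A+\varepsilon I$. Fix an even $F\in C_c^\infty$ with
$$\int\omega^{2s}|F^\dagger|^2\,d\omega<\int|\omega|^s(1-|\omega|^s)_+\,d\omega.\tag{14}$$
Let $\zeta$ be Gaussian white noise on $L_2(\mathbb R)$. As a prior take $\phi=\phi_0+\psi$, where $\psi$ is the smooth Gaussian process
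$$\psi(v)=n^{-1/2}\zeta\{A_\varepsilon^{-1/2}F_h(v-\cdot)\}.$$

*The prior concentrates on $\mathcal F_n$.* With $k=h^{-1/2}F^{(l)}\{(u-\cdot)/h\}$,
$$\operatorname{var}\psi^{(l)}(u)=\frac{\langle k,A_\varepsilon^{-1}k\rangle}{nh^{2l+1}}\le C_\varepsilon h^{2s-2l}.$$
The inequality $\|g\|_\infty^2\le C(\|g\|^2+\|g\|\|g'\|)$ on $\mathcal I$ then gives $\|\psi\|_\infty+\|\psi'\|_\infty=O_p(h^{s-3/2})=o_p(1/\log n)$.

For almost every $u\in J$,
$$\langle k,A_\varepsilon^{-1}k\rangle\le\sup_g\{2\langle k,g\rangle-\langle g,Ag\rangle\}\le\langle k/f,T^{-1}(k/f)\rangle_\nu\to\|F^{(l)}\|^2G(u).$$
To verify the limit, take $z=1_{\{u\}}/f(u)$ and use the profile of $k$, so that $\|k/f-w_z\|_\nu\to0$. By Lemma 1, $\limsup\|T^{-1}w_z-w_y\|_\nu\le C\|y-y^{\Sigma^{-1}}\|_u$ and $\langle w_z,w_y\rangle_\nu\to\|F^{(l)}\|^2y(u)$. Let $y\to y^{\Sigma^{-1}}$, whose value at $u$ is $G(u)$.

By the reverse Fatou lemma, (12) and (14), the variable $Q=\int_{J_n}(\psi^{(s)})^2$ satisfies $\limsup EQ<L^2$. The covariance operator of $\psi^{(s)}$ has norm at most $C_\varepsilon n^{-1}h^{-2s}=O(h)$. As $Q$ is a Gaussian quadratic form, $\operatorname{var}Q=O(h)EQ\to0$. The same argument applies to $h^{-2s}\int_J\psi^2$. Thus, for a large constant $R$, the event
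$$\mathcal A=\{\phi\in\mathcal F_n,\ \|\psi\|_{L_2(J)}\le Rh^s\}$$
has probability tending to one.

Project any estimator onto the $L_2(J)$ ball of radius $Rh^s$ about $\phi_0$. On $\mathcal A$ this does not increase the loss. Off $\mathcal A$ the loss is at most $2R^2h^{2s}+2\int_J\psi^2$, which contributes $o(h^{2s})$ by the Cauchy–Schwarz inequality. The minimax risk is therefore at least the Bayes risk minus $o(h^{2s})$.

*The Bayes risk.* Fix $u$, a finitely supported $y\neq0$ and a nonzero profile $K$. Put $w=w_y$ and $\bar w=F_h*w$. Then $\bar w$ is again of the form $w_y$, with profile $F*K$. Projecting $\zeta$ on the direction $A_\varepsilon^{1/2}w$ gives
$$\psi=t\,\bar w\,\{n\langle w,A_\varepsilon w\rangle\}^{-1/2}+\psi_\perp,$$
with $t\sim N(0,1)$ independent of $\psi_\perp$. Revealing $\psi_\perp$ cannot increase the Bayes risk, and leaves a normal linear model in $t$. Its posterior variance, together with Jensen's inequality over the designs, shows that the Bayes risk $\mathcal B_n(u)$ for $\psi(u)$ satisfies
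$$\mathcal B_n(u)\ge\frac{\bar w(u)^2}{n\{\langle w,A_\varepsilon w\rangle+\langle\bar w,A\bar w\rangle\}}.$$
By (8), for almost every $u\in J$,
$$\liminf_n nh\,\mathcal B_n(u)\ge\frac{y(u)^2}{\mathcal E_u(y)+\varepsilon\sum_vy(v)^2}\cdot\frac{(F*K)(0)^2}{\|K\|^2+\|F*K\|^2}.$$
The supremum of the first factor over $y$ increases to $G(u)$ as $\varepsilon\downarrow0$. By Plancherel's theorem and density, the supremum of the second over $K$ is $(2\pi)^{-1}\int|F^\dagger|^2/(1+|F^\dagger|^2)$.

Integrate over $J$ by Fatou's lemma, and then let $\varepsilon\downarrow0$. The lower limit of $nh$ times the minimax risk is at least
$$\frac{\bar G}{2\pi}\int\frac{|F^\dagger|^2}{1+|F^\dagger|^2}\,d\omega .$$
Approximate $(|\omega|^{-s}-1)_+^{1/2}$ from below by nonnegative, even, smooth functions. Then approximate their inverse transforms in $H^s$ by even members of $C_c^\infty$. This respects (14), and the integral approaches $\int(1-|\omega|^s)_+d\omega$. Adding the two identities in (12) gives the constant $P$. With (b), this proves (a). ∎

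For Remark 2, keep the same perturbations and prior. The actual design enters only through quantities $E\{w(U)^T\Sigma^{-1}w(U)\}$, with $w$ a finite sum of Lipschitz bumps. A displacement of $o(h)$ changes $w(U)$ by $o(h^{-1/2})$ on an event of probability $O(h)$, so the limits are unchanged.

## E Proofs of Theorems 5 and 6 on fixed schedules

**Proof of Theorem 5.** Uniformly in $\tau\ge1$,
$$x^T\Sigma^{-1}x\asymp\sum_j(x_j-x_1)^2+\tau^{-2}|x|^2.\tag{15}$$
In particular $Q_3(u)\asymp1$.

Let $\gamma_1\le d_2$ be the positive generator of $\Gamma\cap\mathbb Qd_2$, and extend it to a basis of $\Gamma\cong\mathbb Z^r$. Let $\operatorname{pr}(v)\in\mathbb Z^{r-1}$ list the last $r-1$ coordinates of $v-u$. For finitely supported $g$ on $\mathbb Z^{r-1}$ put
$$\mathcal D(g)=\sum_{z\sim z'}\{g(z)-g(z')\}^2+\tau^{-2}\sum_zg(z)^2,$$
where $z\sim z'$ denotes lattice neighbors.

Given $g$, set $y=g\circ\operatorname{pr}$ on $(u+\Gamma)\cap[0,\ell+d_m]$ and $y=0$ elsewhere. On this set the fibers of $\operatorname{pr}$ have bounded size, and each $d_j$ maps to a fixed lattice vector. Hence (5) and (15) give $\mathcal E_u(y)\le C\mathcal D(g)$, while $y(u)=g(0)$.

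Conversely, choose $\iota(z)\in[0,\ell]$ with $\operatorname{pr}\iota(z)=z$ and $\iota(0)=u$. For neighbors $z,z'$, the difference $\iota(z')-\iota(z)$ lies in a fixed finite subset of $\Gamma$. It is therefore a sum of boundedly many steps $\pm d_j$.

While steps of both signs remain, take a positive one from positions at most $\ell/2$ and a negative one otherwise. The remaining steps move monotonically to the endpoint. Since $\ell\ge2d_m$, the path stays in $[0,\ell]$, so each of its edges is controlled by (5) and (15). Each edge belongs to boundedly many such paths. Thus $\mathcal D(y\circ\iota)\le C\mathcal E_u(y)$.

The two comparisons and Fourier inversion give
$$G(u)\asymp\sup_g\frac{g(0)^2}{\mathcal D(g)}\asymp\int_{[-\pi,\pi]^{r-1}}\frac{d\omega}{\tau^{-2}+|\omega|^2},$$
read as $\tau^2$ when $r=1$. This has the stated orders. ∎

**Proof of Theorem 6.** Rescale so that $d_2=1$. If $m=2$, the links $\pm c\cos(2\pi v)$ with $\alpha=-\phi$ give the same data, so $\mathcal R_n\asymp1$.

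For $m\ge3$ put $q=m-2$ and $\Psi(N)=\sum_{l\le N}(N/l)^{2/q}$. This has order $N^2$, $N\log N$ or $N$ according as $q=1$, $q=2$ or $q\ge3$. Choose $N$ with $N^{2s}\Psi(N)\asymp n$, so that $N^{-2s}\asymp\Psi(N)/n\asymp r_n$. List $1,\dots,N$ as $k_1,\dots,k_N$ in increasing order of $\epsilon_k$.

*Lower bound.* Partition the $q$-torus into congruent cubes, with $\lfloor\{(N+1)/(l+1)\}^{1/q}\rfloor$ along each side. Some cube contains $l+1$ of the points $k(d_3,\dots,d_m)$, $0\le k\le N$. Taking differences gives $\epsilon_{k_l}\le C(l/N)^{1/q}$.

For signs $\sigma_l$ take
$$\phi_\sigma(v)=\sum_l\sigma_l\lambda_l\cos(2\pi k_lv),\qquad\lambda_l^2=c\,n^{-1}(N/l)^{2/q},\qquad\alpha=-\phi_\sigma .$$
The squared Sobolev norm is at most $CcN^{2s}\Psi(N)/n\le L^2$ for small $c$. Changing one sign moves each mean by at most $C\lambda_l\epsilon_{k_l}$, so the Kullback–Leibler divergence is at most $Cc$. The cosines are orthogonal to each other and to constants on $[0,1]$. Assouad's lemma (Tsybakov (2009), Theorem 2.12) gives $\mathcal R_n\ge c'\sum_l\lambda_l^2\asymp r_n$.

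*Upper bound.* For a badly approximable schedule, the same $N+1$ points are $cN^{-1/q}$-separated. A volume comparison gives $\epsilon_{k_l}\ge c(l/N)^{1/q}$, so $\sum_{k\le N}\epsilon_k^{-2}\le C\Psi(N)$.

Let $g_j(v)=\phi(v+d_j)-\phi(v)$ on $[0,\ell]$. Let $\hat g_j(v)=Y_{ij}-Y_{i1}$ for the subject whose $S_i$ is nearest to $v$. For every $w\in L_2[0,\ell]$,
$$E\Big|\int(\hat g_j-g_j)w\Big|^2\le C\|w\|^2/n.\tag{16}$$
Indeed, $g_j$ is Lipschitz, so the expected squared conditional bias is $O(\|w\|^2/n^2)$. The conditional variance is at most $C\int|w(v)|^2\operatorname{len}(v)\,dv$. Here $\operatorname{len}(v)$ is the length of the nearest-neighbor cell containing $v$, whose mean is $O(1/n)$.

Project $\hat g_2$ onto piecewise polynomials of degree $s-1$ with about $n^{1/(2s+1)}$ equal pieces. By (16), the result $\tilde g_2$ has integrated squared risk $O(n^{-2s/(2s+1)})$.

Take $\chi\in C_c^\infty(0,2)$ with $\sum_{l\in\mathbb Z}\chi(v+l)=1$, and put $\Phi(v)=\sum_l\chi(v+l)\phi(v+l)$. This function is periodic with bounded $H^s$ norm. On $[0,\ell]$,
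$$\Phi(v)-\phi(v)=\sum_l\chi(v+l)\{\phi(v+l)-\phi(v)\}=:\mathcal Tg_2(v).$$
By telescoping, $\mathcal T$ is a known bounded operator on $L_2[0,\ell]$. For $v\in[0,1]$,
$$\Phi(v+d_j)-\Phi(v)=g_j(v)+\mathcal Tg_2(v+d_j)-\mathcal Tg_2(v).$$
If $\Phi_k$ denotes the $k$th Fourier coefficient, then $(e^{2\pi\mathrm ikd_j}-1)\Phi_k$ is therefore a known linear functional of $(g_2,g_j)$, bounded uniformly in $k$. Choose $j$ attaining $\epsilon_{|k|}$ and apply (16). This gives an estimator $\hat\Phi_k$ with mean squared error at most $C/(n\epsilon_{|k|}^2)$.

The estimator
$$\sum_{1\le|k|\le N}\hat\Phi_ke^{2\pi\mathrm ikv}-\mathcal T\tilde g_2(v)$$
has risk modulo constants at most $C\{\Psi(N)/n+N^{-2s}+n^{-2s/(2s+1)}\}\le Cr_n$. ∎
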